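\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large\bf Key-scenario Staffing Under Arrival-rate Uncertainty:\\[3pt]
A Threshold at Twelve Stations}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large\bf Abstract}
\end{center}
We study $L$ parallel Erlang-C stations that are staffed before their arrival rates are observed, under a joint constraint on the probability of waiting. Staffing levels are continuous and costs are linear. The rates have an arbitrary finitely supported joint distribution, and we assume that the first-order problem has a unique solution, the key scenario, which meets the constraint with slack. For one station, Zan, Hasenbein and Morton proved that the square-root safety factor computed from the key scenario and the Janssen-Van Leeuwaarden-Zwart bound has the same limit as the optimal safety factor. We show that this conclusion holds for all such systems with $L$ stations if and only if $L\le 11$. For $L\le 11$ the limiting feasible region is always convex. For every $L\ge 12$ and every service target, we construct a four-scenario system in which the exact and approximate safety factors converge to different limits.

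\section{Introduction}

In this paper, we determine how far a convergence theorem of Zan, Hasenbein and Morton \cite{zhm} extends from one station to several. Their system has $L$ parallel $M/M/n$ stations, a random vector of arrival rates, and a joint quality-of-service (QoS) constraint on the probability of waiting. Their method first selects a \emph{key scenario}, which fixes the staffing levels to first order. It then computes square-root safety factors, with the Erlang-C formula replaced by the upper bound of Janssen, Van Leeuwaarden and Zwart (JVLZ) \cite{jvlz}. For one station, the resulting factor and the optimal factor have a common limit as the rates grow \cite[Theorem 16]{zhm}. For several stations, \cite[Theorems 12 and 18]{zhm} give only convergence of objective values, in a penalized formulation, and the constrained model is solved in a two-station example.

We consider the constrained model with linear costs, continuous staffing levels and finitely many scenarios. To exclude failures caused by a tie between key scenarios, we assume that the key scenario is unique and has positive slack. When $L=1$ this is the hypothesis on the rates made in \cite[Theorem 16]{zhm}. Our first contribution is an example, for each $L\ge12$, in which the optimal safety factor of one station tends to a limit in $(1.5,1.6)$ while the approximate factor tends to a limit in $(2.9,3)$ (Theorem \ref{thm:twelve}). Our second contribution is to prove that no example has fewer stations: for $L\le11$, the two vectors of safety factors have a common limit, whatever the dependence among the rates and whatever the service target (Theorem \ref{thm:eleven}). The same proof covers every $L$ under a mild margin condition. Thus any example must be nearly degenerate. Ours uses rare scenarios and finely tuned parameters, and it separates the staffing decisions while the difference in their costs vanishes.

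Square-root staffing rests on the limit theorem of Halfin and Whitt \cite{hw}. Borst et al.\ \cite{bmr} prove its asymptotic optimality for one station with a known rate. Janssen et al.\ \cite{jvlz} refine the rule by expanding the Erlang-C formula, and we use an expansion of the same kind. Randhawa \cite{randhawa} and Sanders et al.\ \cite{sanders} give general bounds on optimality gaps. The latter paper also bounds the distance between exact and approximate optimizers, for a scalar decision and assuming a strictly concave limiting objective. In our setting, whether the limiting problem is convex is the main question. Multi-class staffing with uncertain rates is treated by Harrison and Zeevi \cite{hz} through a fluid model, and by Gurvich et al.\ \cite{glt} through chance constraints.

In the language of chance-constrained programming, a key scenario is a $p$-efficient point \cite{prekopa}. Our limiting constraint involves a mixture of product distribution functions, so Pr\'ekopa's log-concavity theory \cite{prekopa} does not apply directly. Henrion and Strugarek \cite{hs} and Laguel et al.\ \cite{laguel} prove convexity of various chance constraints once the required probability is high enough. We place no restriction on that probability, and obtain convexity from the minimality of the key scenario instead. We know of no earlier result of this kind, or of an earlier threshold on the number of stations for this problem.

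Section \ref{sec:model} sets up the models and collects properties of the delay formulas. Section \ref{sec:eleven} proves convergence, and Section \ref{sec:twelve} constructs the example. All lemmas are proved in the Appendix.

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, $R=\Phi/\phi$, $r=1/R$, and $R_0=R(0)=\sqrt{\pi/2}$. For a vector $z$ and an index set $S$, we write $z(S)=\sum_{j\in S}z_j$.

\section{Models and Mathematical Preliminaries}
\label{sec:model}

\subsection{The Delay Formulas}

Service rates equal one. For real $n>\lambda$, the continuous Erlang-C formula \cite{jvd} can be written, after an integration by parts, as
\begin{equation}
\label{eq:erlang}
\bar\alpha(n,\lambda)=\left[1+(n-\lambda)\int_0^\infty e^{-\lambda u}(1+u)^{n-1}\,du\right]^{-1}.
\end{equation}
We set $\bar\alpha(n,\lambda)=1$ for $n\le\lambda$. With $n=\lambda+\beta\sqrt\lambda$ and $\beta\ge0$, the JVLZ upper bound is
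\begin{equation}
\label{eq:ub}
UB(\beta,\lambda)=\left[\frac\lambda n+\frac{n-\lambda}{\sqrt n}\left(R(a)+\frac{2}{3\sqrt n}\right)\right]^{-1},
\qquad a=\sqrt{2\,[\,n\ln(n/\lambda)-n+\lambda\,]}.
\end{equation}
We label exact quantities by $F$ and approximate ones by $G$. Let $t=\lambda^{-1/2}$, and define $J^F_t$ and $J^G_t$ (by continuity at $\beta=0$) through
\[
\bar\alpha(\lambda+\beta\sqrt\lambda,\lambda)=\frac1{1+\beta J_t^F(\beta)},\qquad
UB(\beta,\lambda)=\frac1{1+\beta J^G_t(\beta)}.
\]

\begin{lemma}
\label{lem:expand}
Let $\chi_F=1$ and $\chi_G=0$. For $X\in\{F,G\}$ we have $J^X_t(\beta)=\hat J^X_t(\beta)+O(t^3)$ as $t\downarrow0$, uniformly for bounded $\beta\ge0$, where, with $R=R(\beta)$,
\begin{align*}
\hat J^X_t(\beta)={}&R-\frac t6\left[(\beta^3+3\beta)R+\beta^2+2\right]\\
&+\frac{t^2}{72}\left[(\beta^6+12\beta^4+27\beta^2)R+\beta^5+11\beta^3+24\beta+6\chi_X(R-\beta)\right].
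\end{align*}
\end{lemma}

In particular, both formulas tend to the Halfin-Whitt function $\alpha(\beta)=1/(1+\beta R(\beta))$. For $\beta>0$ define
\[
q=1-\alpha,\qquad \psi=\frac\alpha q,\qquad \ell=-\ln\psi,\qquad x=-\ln q,\qquad
\sigma=\frac{\ell''}{(\ell')^2},\qquad h=\frac{(x')^2}{x''}.
\]
Thus $\psi$ is the odds of waiting, and $\psi^{1/k}$ is convex if and only if $\sigma\le1/k$ everywhere.

\begin{lemma}
\label{lem:hw}
The following hold for all $\beta>0$.
\begin{itemize}
\item[(a)] $x''>0$, and $h=\alpha/(q-\sigma)\le\min\{\frac43\alpha,\ \frac87x,\ 1-q^2\}$.
\item[(b)] $\sigma\le\frac1{10}$ and $\sigma\le\frac5{48}q$. If $\alpha\ge\frac1{20}$, then $\sigma\le\frac3{32}q$.
\end{itemize}
\end{lemma}

\subsection{The Staffing Models}

Let $\Lambda$ be a random vector with finitely many values in $(0,\infty)^L$, let $c\in(0,\infty)^L$, and let $\epsilon\in(0,1)$. System $m$ has arrival rates $m\Lambda$, and its stations are independent given $\Lambda$. The exact model $F_m$ is
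\[
\min_{n\in\mathbb R_+^L}\ c\cdot n\qquad\mbox{s.t. }\quad
\mathbb E\left[1-\prod_{i=1}^L\bigl(1-\bar\alpha(n_i,m\Lambda_i)\bigr)\right]\le\epsilon .
\]

\begin{assumption}
\label{as:key}
The problem $\min\{c\cdot y:\PP\{\Lambda\le y\}\ge1-\epsilon\}$ has a unique solution $\lambda$, and the slack $s=\PP\{\Lambda\le\lambda\}-(1-\epsilon)$ is positive.
\end{assumption}

From now on $\lambda$ denotes this vector, the key scenario. For a set $S$ of stations, let
\[
p_S=\PP\{\Lambda_i=\lambda_i\text{ for }i\in S,\ \Lambda_i<\lambda_i\text{ for }i\notin S\},
\qquad \pi_i=\sum_{S\ni i}p_S .
\]
A slight decrease in $\lambda_i$ lowers $\PP\{\Lambda\le\lambda\}$ by $\pi_i$ and must destroy feasibility. Hence
\begin{equation}
\label{eq:minimal}
\pi_i>s\qquad\text{for every }i.
\end{equation}
Put $\gamma_i=c_i\sqrt{\lambda_i}$ and $\mathcal P(u)=\sum_Sp_S\,[1-\prod_{i\in S}(1-u_i)]$. The key-scenario approximation sets a station's delay probability to one above its key rate, to zero below it, and to the JVLZ bound at it. This gives the model $G_m$:
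\[
\min_{\beta\ge0}\ \gamma\cdot\beta\qquad\mbox{s.t. }\quad
\mathcal P\bigl(UB(\beta_1,m\lambda_1),\ldots,UB(\beta_L,m\lambda_L)\bigr)\le s .
\]
The limiting model $F_\infty$ is
\[
\min_{\beta\ge0}\ \gamma\cdot\beta\qquad\mbox{s.t. }\quad
P(\beta):=\mathcal P\bigl(\alpha(\beta_1),\ldots,\alpha(\beta_L)\bigr)\le s .
\]
Its feasible region $B$ is closed and nonempty. Since $\mathcal P(u)\ge\pi_iu_i$, \eqref{eq:minimal} gives $B\subset(0,\infty)^L$.

Let $\beta^G_m$ be any optimal solution of $G_m$. Let $\beta^F_m$ be the vector of safety factors $(n_i-m\lambda_i)/\sqrt{m\lambda_i}$ of any optimal solution $n$ of $F_m$.

\begin{lemma}
\label{lem:limit}
Suppose Assumption \ref{as:key} holds.
\begin{itemize}
\item[(a)] For $n/m$ in a fixed small neighborhood of $\lambda$, the constraint function of $F_m$ equals $\epsilon-s+\mathcal P\bigl((\bar\alpha(n_i,m\lambda_i))_i\bigr)$, up to an error that is uniformly exponentially small in $m$.
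\item[(b)] For large $m$, the vectors $\beta^F_m$ and $\beta^G_m$ exist. Both sequences are bounded, and all their limit points are optimal for $F_\infty$.
\end{itemize}
\end{lemma}

It is useful to write the constraint in terms of odds. Let $\pi(T)$ be the sum of $p_S$ over the sets $S$ that meet $T$. Then $\mathcal P(u)=\sum_T\pi(T)\prod_{i\in T}u_i\prod_{i\notin T}(1-u_i)$. So, for $u\in[0,1)^L$,
\begin{equation}
\label{eq:posy}
\mathcal P(u)\le s\quad\Longleftrightarrow\quad
\sum_{T\ne\emptyset}\bigl(\pi(T)-s\bigr)\prod_{i\in T}\frac{u_i}{1-u_i}\le s .
\end{equation}
The coefficients are positive by \eqref{eq:minimal}. If $\psi$ were log-convex, then $B$ would be convex in every dimension, as in geometric programming. The Gaussian tail of $\psi$ rules this out. The threshold arises because $\psi^{1/10}$ is convex and $\psi^{1/11}$ is not.

\section{Problems with at Most Eleven Stations}
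\label{sec:eleven}

We show that the boundary of $B$ is positively curved, and then deduce convergence. The argument also covers larger systems in which \eqref{eq:minimal} holds with a small margin. Its first step compares the extreme coordinates of an eigenvector, a device borrowed from the classical eigenvalue bound for stochastic matrices via the coefficient of ergodicity \cite{seneta}.

\begin{theorem}
\label{thm:curv}
Suppose Assumption \ref{as:key} holds, and that
\begin{equation}
\label{eq:hyp}
L\le11\qquad\text{or}\qquad s\le0.9996\,\min_i\pi_i .
\end{equation}
If $P(\beta)=s$, $d\ne0$ and $\nabla P(\beta)\cdot d=0$, then $d^\top\nabla^2P(\beta)\,d>0$.
\end{theorem}

\begin{proof}
A subscript $j$ on $\alpha,q,\psi,x,\sigma,h$ denotes evaluation at $\beta_j$. We have $P=\sum_Sp_S(1-e^{-x(S)})$. Define
\[
\mu_S=p_Se^{-x(S)},\qquad w_j=\sum_{S\ni j}\mu_S>0,\qquad \Psi_S=e^{x(S)}-1\ge\psi(S).
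\]
Rearranging the inequality $P(\beta)\le\pi_j$ gives
\begin{equation}
\label{eq:row}
\sum_{S\not\ni j}\mu_S\Psi_S\le w_j\qquad\text{for every }j.
\end{equation}
With $z_j=x'(\beta_j)d_j$,
\[
\nabla P\cdot d=\sum_jw_jz_j=\sum_S\mu_Sz(S),\qquad
d^\top\nabla^2P\,d=\sum_j\frac{w_jz_j^2}{h_j}-\sum_S\mu_Sz(S)^2 .
\]
Suppose the conclusion fails. Then the maximum $\theta$ of $\sum_S\mu_Sz(S)^2\big/\sum_jw_jz_j^2/h_j$ over nonzero $z$ with $w\cdot z=0$ is at least one. A maximizer $z$ satisfies, for some multiplier $\nu$,
\begin{equation}
\label{eq:eigen}
\frac1{w_j}\sum_{S\ni j}\mu_Sz(S)=\theta\,\frac{z_j}{h_j}+\nu\qquad\text{for every }j.
\end{equation}

\emph{Step 1: Two extreme stations.}
The vector $z$ has entries of both signs. Let $i$ maximize and $k$ minimize $z_j/h_j$. Replacing $z$ by $-z$ exchanges their roles, so we may assume $w_i\ge w_k$. Relations \eqref{eq:row}, \eqref{eq:eigen} and $w\cdot z=0$ are homogeneous in $\mu$, so we may rescale $\mu$ and $z$ to obtain
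\[
w_k=1,\qquad w_i=W\ge1,\qquad z_k=-h_k,\qquad z_i=Mh_i\quad\text{with }M>0 .
\]
Let $N=\{j:z_j<0\}$ and $H=h(N)$. For every $S$,
\begin{equation}
\label{eq:zbounds}
-h(S\cap N)\le z(S)\le Mh(S).
\end{equation}

If $L\le11$, then $H<|N|\le10$, since each $h_j<1$. If the second condition in \eqref{eq:hyp} holds, put $A=\sum_jx_j$. Concavity gives $1-e^{-x(S)}\ge(1-e^{-A})x(S)/A$, so $s\ge(1-e^{-A})\min_j\pi_j$. Then $A\le\ln2500$ and $H\le\frac87A<9$. Thus $H<10$ in all cases, and $H>9$ is possible only if $L=11$ and $N$ contains every station except $i$.

Divide the sets $S$ into classes $11$, $10$, $01$ and $00$. The first digit indicates whether $i\in S$, and the second whether $k\in S$. Write $\sum_{ab}$ for a sum over class $ab$, and let $\mu_{ab}=\sum_{ab}\mu_S$ and $Z_{ab}=\sum_{ab}\mu_Sz(S)$. The four $Z_{ab}$ sum to zero, $\mu_{11}+\mu_{01}=1$, and $\mu_{11}+\mu_{10}=W$. By \eqref{eq:row},
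\begin{equation}
\label{eq:tworows}
\sum_{10}\mu_S\Psi_S+\sum_{00}\mu_S\Psi_S\le1,\qquad
\sum_{01}\mu_S\Psi_S+\sum_{00}\mu_S\Psi_S\le W .
\end{equation}
Subtracting \eqref{eq:eigen} for $k$ from \eqref{eq:eigen} for $i$ gives $1+M\le(Z_{11}+Z_{10})/W-Z_{11}-Z_{01}$. We may add any multiple of $\sum Z_{ab}=0$. Hence, for every real $\tau$,
\begin{equation}
\label{eq:main}
1+M\le(1-\tau)Z_{10}+\left(1-\tau-\frac1W\right)Z_{00}-\tau Z_{11}-\left(\tau+\frac1W\right)Z_{01}.
\end{equation}

\emph{Step 2: $W>5$.}
Lemma \ref{lem:hw} gives $h(S)\le\frac87x(S)=\frac87\ln(1+\Psi_S)\le\frac87\Psi_S$. Taking $\tau=1$ in \eqref{eq:main} and using \eqref{eq:zbounds} and \eqref{eq:tworows}, we find $1+M\le H+\frac87$. So $M<11$.

Next take $\tau=0$. Since $\mu_{01}\le1$, Jensen's inequality yields
\begin{equation}
\label{eq:z01}
-\frac{Z_{01}}W\le\frac87\,\frac{\ln(1+W)}W\le\frac87\ln2<0.8 .
\end{equation}
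On class $10$ use the tangent-line bound $\ln(1+\Psi)\le\frac W{W+1}\Psi+[\ln(1+\frac1W)-\frac1{W+1}]$, whose bracket is nonnegative. On class $00$ use $(1-\frac1W)\ln(1+\Psi)\le\frac W{W+1}\Psi$. With \eqref{eq:tworows} and $\mu_{10}\le W$, these give $Z_{10}+(1-\frac1W)Z_{00}\le\frac87MW\ln(1+\frac1W)$. Therefore
\[
1\le M\left[\frac87W\ln\left(1+\frac1W\right)-1\right]+\frac87\,\frac{\ln(1+W)}W .
\]
The bracket increases in $W$, is negative at $W=3$, and is below $0.042$ at $W=5$. The last term decreases in $W$ and is below $0.53$ at $W=3$. So the right-hand side is less than $0.8$ on $[1,3]$, and less than $11(0.042)+0.53<1$ on $[3,5]$. Hence $W>5$.

\emph{Step 3: The case $H\le9$ or $\alpha_i\ge1/20$.}
If $H\le9$, take $\tau=5/48$. Otherwise $i$ is the only index with $z_i>0$, and we take $\tau=3/32$. In both cases $\tau\le5/48$ and $\tau H\le15/16$. Also, by Lemma \ref{lem:hw}, every $j$ with $z_j>0$ has $\sigma_j\le\tau q_j$, that is, $(1-\tau)h_j\le\psi_j$. Thus $(1-\tau)z(S)\le M\Psi_S$ for all $S$. Since $0\le1-\tau-1/W\le1-\tau$, the first two terms on the right of \eqref{eq:main} sum to at most $M$, by \eqref{eq:tworows}. It follows that
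\begin{equation}
\label{eq:caseA}
1\le\frac{15}{16}\mu_{11}+\sum_{01}\mu_S\left(\tau+\frac1W\right)h(S\cap N).
\end{equation}
Write $v=h(S\cap N)$. Using $16\tau v\le15$, $W>5$ and $v\le\frac87x(S)$, we have
\[
16v-W(15-16\tau v)\le\tfrac{73}3v-75\le28x(S)-75<\Psi_S ,
\]
where the last step holds because $\max_u(28u-e^u)=28(\ln28-1)<74$. Equivalently, $(\tau+\frac1W)v<\frac{15}{16}+\frac{\Psi_S}{16W}$. By \eqref{eq:tworows}, the right-hand side of \eqref{eq:caseA} is less than one, a contradiction.

\emph{Step 4: The case $H>9$ and $\alpha_i<1/20$.}
Now $z_j<0$ for all $j\ne i$. With $T=\sum_{01}\mu_Sh(S)$, we have
\begin{equation}
\label{eq:Zs}
Z_{00}\le0,\qquad Z_{10}\le Mh_i\mu_{10},\qquad -Z_{11}\le\mu_{11}(H-Mh_i),\qquad -Z_{01}\le T .
\end{equation}
Inequality \eqref{eq:main} with $\tau=0$ and \eqref{eq:z01} force $h_i\mu_{10}>1$. So $W>1/h_i\ge3/(4\alpha_i)>15$. On class $10$ we have $\Psi_S\ge\psi_i$, so $\mu_{10}\le1/\psi_i$ and $W\le1+1/\psi_i=1/\alpha_i$.

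Insert \eqref{eq:Zs} into \eqref{eq:main} with $\tau=[10(1-\mu_{01}/W)]^{-1}<1/9$. The coefficient of $M$ on the right is at most
\[
h_i\left(\frac{1-\tau}{\psi_i}-\tau\mu_{11}\right)=\frac{q_i-\tau(1-\mu_{01}\alpha_i)}{q_i-\sigma_i}\le1,
\]
because $\tau(1-\mu_{01}\alpha_i)\ge1/10\ge\sigma_i$. Thus $1\le\tau(\mu_{11}H+T)+T/W$. Multiplying by $1-\mu_{01}/W$ gives
\begin{equation}
\label{eq:caseB}
1\le\mu_{11}\frac H{10}+\sum_{01}\mu_S\left[\frac{h(S)}{10}+\frac{h(S)+1}W\right].
\end{equation}
Let $y=1-H/10\in(0,0.1)$, and let $S$ be in class $01$, so that $S\subseteq N$. If $h(S)\le5$, the bracket in \eqref{eq:caseB} is less than $0.9<1-y$. If $h(S)>5$, then $|S|\ge6$ and $e^{x(S)}>e^{35/8}>64$. By Lemma \ref{lem:hw}(a) and the arithmetic-geometric mean inequality,
\[
10y=\sum_{j\in N}(1-h_j)\ge\sum_{j\in S}q_j^2\ge|S|e^{-2x(S)/|S|}\ge|S|e^{-x(S)/3}.
\]
So $y\Psi_S>\frac{63}{40}|S|>h(S)+1$. In either case the bracket is less than $1-y+y\Psi_S/W$. By \eqref{eq:tworows}, the right-hand side of \eqref{eq:caseB} is less than one, again a contradiction.
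\end{proof}

\begin{theorem}
\label{thm:eleven}
Suppose Assumption \ref{as:key} and condition \eqref{eq:hyp} hold. Then $B$ is convex, $F_\infty$ has a unique optimal solution $\beta^*\in(0,\infty)^L$, and
\[
\lim_{m\to\infty}\beta^F_m=\lim_{m\to\infty}\beta^G_m=\beta^* .
\]
\end{theorem}

\begin{proof}
Let $\one$ be the vector of ones and let $v\in\mathbb R^L$. On $u>-\min_jv_j$, the function $u\mapsto P(v+u\one)$ has negative derivative and decreases from a value above $s$ to zero. So it equals $s$ at a unique point $f(v)$. The function $f$ is smooth and $B=\{f\le0\}$. Along a line with direction $d$, the vector $e=d+f'\one$ satisfies $\nabla P\cdot e=0$, and
\[
f''=-\frac{e^\top\nabla^2P\,e}{\nabla P\cdot\one}.
\]
By Theorem \ref{thm:curv}, $f''\ge0$, with strict inequality unless $d$ is parallel to $\one$. Hence $B$ is convex. Two distinct optimal solutions would have equal cost, so their difference would not be parallel to $\one$. Their midpoint would have $f<0$ and could be improved. Thus the optimum is unique, and Lemma \ref{lem:limit} gives the limits.
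\end{proof}

For a given key scenario, \eqref{eq:minimal} confines $s$ to $(0,\min_i\pi_i)$. So for any $L$, convergence can fail only in the top $0.04\%$ of this interval.

\section{Problems with Twelve or More Stations}
\label{sec:twelve}

We now build a system whose constraint \eqref{eq:posy} is nearly a bound on the product of twelve odds. Eleven of the stations have small safety factors, so their odds are nearly inversely proportional to these factors. If the remaining station has safety factor $b$, the least cost of the eleven is then nearly proportional to
\[
g(b)=\psi(b)^{1/11}.
\]
The first lemma below shows that $g$ has a double tangent, which produces two optimal solutions of $F_\infty$. The second controls the finite-size corrections that decide between them.

\begin{lemma}
\label{lem:tangent}
There is a $U_0>0$ such that $b+U_0g(b)$ has exactly two global minimizers on $(0,\infty)$, say $b^-$ and $b^+$. They satisfy $b^-\in(1.5,1.6)$, $b^+\in(2.9,3)$ and $U_0g''(b^\pm)\ge1/40$.
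\end{lemma}

\begin{lemma}
\label{lem:inverse}
For $X\in\{F,G\}$, $b\in[1.5,3]$ and small $t$, the solution near $b$ of $\beta\hat J^X_t(\beta)=bR(b)$ is smooth in $(b,t)$ and has the form $\beta=b+td_1(b)+t^2d^X_2(b)+O(t^3)$, where
\[
0<d_1'(b)-b/3<0.1,\qquad -0.9\le d_2^X(b)\le0.45 .
\]
\end{lemma}

\begin{example}
\label{ex:main}
Let $L\ge12$ and number the stations $0,\ldots,L-1$. Let $\delta,U,\vartheta,\zeta$ be positive parameters, and put $\eta=\delta^{11}$, with $\delta$ so small that $\eta<1$ and $\epsilon(1+\eta)<1$. The rate $\Lambda_i$ is either $\lambda_i$ (high) or $\lambda_i/2$ (low), where
\[
\lambda_0=1,\qquad\lambda_1=(33R_0\vartheta)^{-2},\qquad\lambda_j=\delta^{-2}\quad(j\ge2).
\]
Table \ref{tab:joint} gives the joint distribution. The costs are $c_i=\gamma_i/\sqrt{\lambda_i}$, where
\[
\gamma_0=1,\qquad\gamma_j=\frac{UR_0}{11\delta}\quad(1\le j\le11),\qquad\gamma_j=\zeta\quad(j\ge12).
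\]
\end{example}

\begin{table}[ht]
\centering
\caption{Scenario Probabilities for Example \ref{ex:main}}
\label{tab:joint}
\begin{tabular}{|l|c|c|}
\hline
 & stations $1,\ldots,L-1$ all high & stations $1,\ldots,L-1$ all low\\ \hline
station 0 high & $\epsilon(1-\eta+2\eta^2)$ & $\epsilon(\eta-\eta^2)$\\ \hline
station 0 low & $\epsilon(\eta-\eta^2)$ & $1-\epsilon(1+\eta)$\\ \hline
\end{tabular}
\end{table}

Each station is high with probability $\epsilon(1+\eta^2)>\epsilon$, so $\PP\{\Lambda\le y\}\ge1-\epsilon$ forces $y\ge\lambda$. Assumption \ref{as:key} therefore holds, with key scenario $\lambda$ and $s=\epsilon$.

\begin{theorem}
\label{thm:twelve}
For every $L\ge12$ and $\epsilon\in(0,1)$, the parameters of Example \ref{ex:main} can be chosen, independently of $m$, so that $F_\infty$ has exactly two optimal solutions $\beta^-$ and $\beta^+$, and
\[
\lim_{m\to\infty}\beta^F_m=\beta^-,\qquad\lim_{m\to\infty}\beta^G_m=\beta^+,\qquad
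\beta^-_0\in(1.5,1.6),\qquad\beta^+_0\in(2.9,3).
\]
In particular, $B$ is not convex, and for large $m$ the staffing levels of station $0$ in $F_m$ and $G_m$ differ by more than $1.3\sqrt m$.
\end{theorem}

\begin{proof}
\emph{Step 1: A smooth family of problems.}
Let $t=m^{-1/2}$ and $t_i=(m\lambda_i)^{-1/2}$. Then $t_0=t$, $t_1=33R_0\vartheta t$, and $t_j=\delta t$ for $j\ge2$. For $X\in\{F,G\}$, consider the auxiliary problem of minimizing $\gamma\cdot\beta$ subject to \eqref{eq:posy}, with the odds of station $i$ set to $\psi_i=1/(\beta_i\hat J^X_{t_i}(\beta_i))$. The coefficient $\pi(T)-s$ equals $\epsilon\eta$ if $T$ contains station $0$ and another station, and $\epsilon\eta^2$ otherwise. So the constraint is
\[
\eta^2(\psi_0+\Psi)+\eta\psi_0\Psi\le1,\qquad\Psi=\prod_{j\ge1}(1+\psi_j)-1 .
\]
For $1\le j\le11$, substitute $\beta_j=\delta\xi_j/R_0$ and $\hat\psi_j=\delta\psi_j=R_0/\bigl(\xi_j\hat J^X_{t_j}(\delta\xi_j/R_0)\bigr)$. The problem becomes
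\begin{equation}
\label{eq:aux}
\begin{split}
&\min\quad\beta_0+\frac U{11}\sum_{j=1}^{11}\xi_j+\zeta\sum_{j\ge12}\beta_j\\
&\mbox{s.t.}\quad\eta^2\psi_0+(\eta+\psi_0)\left[\prod_{j=1}^{11}(\delta+\hat\psi_j)\prod_{j\ge12}(1+\psi_j)-\eta\right]\le1,
\end{split}
\end{equation}
in positive variables. For $t=0$ and $\delta>0$ this is $F_\infty$. For $t\ne0$ we use it only on compact sets, where its data are smooth in all variables and parameters near $\delta=t=0$.

Call a local minimizer \emph{nondegenerate} if, after the active constraint is solved for $\xi_{11}$, the objective has a positive definite Hessian. By the implicit function theorem, such a point continues smoothly to nearby parameters as the unique minimizer in a fixed neighborhood. Steps 2 and 3 produce $U_*,\vartheta_*,\zeta>0$ with two properties.
\begin{itemize}
\item[(P1)] At $\delta=t=0$ and $U=U_*$, problem \eqref{eq:aux} has exactly two optimal solutions. Both are nondegenerate, and they have $\beta_0\in(1.5,1.6)$ and $\beta_0\in(2.9,3)$, respectively.
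\end{itemize}
Let $V^-_X$ and $V^+_X$ be the objective values along the two continuations. Since $\hat J^F_t-\hat J^G_t=O(t^2)$, these values do not depend on $X$ to first order in $t$. Thus, with smooth coefficients,
\begin{equation}
\label{eq:A}
V_X^+-V_X^-=A_0(\delta,U)+tA_1(\delta,U,\vartheta)+t^2A^X_2(\delta,U,\vartheta)+O(t^3).
\end{equation}
\begin{itemize}
\item[(P2)] At $(0,U_*,\vartheta_*)$ we have $A_0=A_1=0$, $\partial A_0/\partial U\ne0$, $\partial A_1/\partial\vartheta\ne0$, and $A_2^G<0<A_2^F$.
\end{itemize}

\emph{Step 2: $\delta=0$ and $L=12$.}
The constraint now reads $\prod_j\xi_j\ge\psi_0R_0/\hat J^X_{t_1}(0)$. For fixed $\beta_0$, the sum of the $\xi_j$ has a unique, nondegenerate minimum, at which they are all equal. By Lemma \ref{lem:expand},
\[
\frac{\hat J^X_{t_1}(0)}{R_0}=1-\frac{t_1}{3R_0}+\frac{\chi_Xt_1^2}{12}
=1-11\vartheta t+\frac{363\pi}8\chi_X\vartheta^2t^2 .
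\]
The $(-1/11)$th power of this quantity is
\[
E(t)=1+\vartheta t+\omega_X\vartheta^2t^2+O(t^3),\qquad\omega_G=6,\qquad\omega_F=6-\frac{33\pi}8<-6 .
\]
The opposite signs of $\omega_F$ and $\omega_G$ are what separates the two models. Change variables from $\beta_0$ to the number $b$ with $\psi(b)=\psi_0$. At $t=0$ we have $b=\beta_0$ and the objective is $b+Ug(b)$, so (P1) holds with $U_*=U_0$ by Lemma \ref{lem:tangent}. For small $t$, Lemma \ref{lem:inverse} shows that the objective near $b^\pm$ is
\begin{equation}
\label{eq:onedim}
b+td_1(b)+t^2d_2^X(b)+UE(t)g(b)+O(t^3).
\end{equation}

Write $[f]=f(b^+)-f(b^-)$. Then $U_0[g]=-[b]$ and $U_0g'(b^\pm)=-1$. At $U=U_0$ we have $A_0=0$ and $\partial A_0/\partial U=[g]\ne0$. Near a nondegenerate minimizer of $f_0$, the minimum of $f_0+tf_1+t^2f_2$ is $f_0+tf_1+t^2(f_2-(f_1')^2/(2f_0''))+O(t^3)$, evaluated at that minimizer. Applied to \eqref{eq:onedim}, this gives
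\[
A_1=[d_1]-\vartheta[b],\qquad A^X_2=[d_2^X]-[\kappa]-\omega_X\vartheta^2[b],\qquad
\kappa=\frac{(d_1'-\vartheta)^2}{2U_0g''}.
\]
Let $\vartheta_*=[d_1]/[b]$, the average of $d_1'$ between $b^-$ and $b^+$. Then $A_1=0$ and $\partial A_1/\partial\vartheta\ne0$. Since $1.3<[b]<1.5$, Lemma \ref{lem:inverse} yields
\[
\vartheta_*>\frac{b^-+b^+}6>0.73,\qquad|d_1'(b^\pm)-\vartheta_*|\le\frac{[b]}6+0.1<0.35 .
\]
Hence $0\le\kappa(b^\pm)\le20(0.35)^2=2.45$, and
\[
\bigl|[d_2^X]-[\kappa]\bigr|\le1.35+2.45=3.8<6(0.73)^2(1.3)<|\omega_X|\vartheta_*^2[b].
\]
So $A_2^X$ has the sign of $-\omega_X$, which proves (P2).

\emph{Step 3: $\delta=0$ and $L>12$.}
Minimize first over $\xi$ and then over the additional stations. The term $u=UE(t)g(b)$ in \eqref{eq:onedim} is replaced by
\[
K_\zeta(u)=\min\Bigl\{\zeta\sum_{j\ge12}\beta_j+u\exp\Bigl(\frac1{11}\sum_{j\ge12}x(\beta_j)\Bigr)\Bigr\}\ge u .
\]
The function in braces is symmetric, has a positive definite Hessian, and diverges at the boundary and at infinity. So its minimizer is unique and has all coordinates equal to some $y$. With $\nu=(L-12)/11$, implicit differentiation gives
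\[
K_\zeta'(u)=e^{\nu x(y)},\qquad K''_\zeta(u)=-\frac{e^{\nu x(y)}}u\cdot\frac{\nu h(y)}{1+\nu h(y)}.
\]
As $\zeta\downarrow0$ we have $K_\zeta(u)\to u$, and hence $x(y)\to0$ and $h(y)\to0$, locally uniformly in $u>0$. Thus $K_\zeta$ tends to the identity in $C^2$ on compact sets. For small $\zeta$ and $U$ near $U_0$, the function $b+K_\zeta(Ug(b))$ therefore has one nondegenerate local minimizer near each of $b^\pm$. Because $K_\zeta(u)\ge u$, its global minimizers are among these two. By the expansion rule in Step 2, the quantities in (P2) depend continuously on these minimizers and on the values of $K_\zeta,K_\zeta',K_\zeta''$ there. So they converge to their counterparts in Step 2, uniformly for $(U,\vartheta)$ near the values chosen there. Fix a small $\zeta$. Slight changes in $U_*$ and then in $\vartheta_*$ restore $A_0=0$ and $A_1=0$, and the strict conditions persist. This gives (P1) and (P2).

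\emph{Step 4: Positive $\delta$.}
The Jacobian of $(A_0,A_1)$ in $(U,\vartheta)$ is triangular and, by (P2), invertible. So there are continuous functions $U(\delta)$ and $\vartheta(\delta)$, starting at $U_*$ and $\vartheta_*$, along which $A_0=A_1=0$ and $A_2^G<0<A_2^F$ for small $\delta$.

We check that at $t=0$ no other optimal solution appears. A solution from (P1) with slightly enlarged $\xi$ is feasible for all small $\delta$. So the limit superior of the optimal value, as $\delta\downarrow0$, is at most the value at $\delta=0$, and the optimal variables are bounded above. Consequently each factor in
\[
\psi_0\prod_{j=1}^{11}\hat\psi_j\prod_{j\ge12}(1+\psi_j)
\]
is bounded away from zero. The constraint implies that this product is at most one, so each factor is also bounded above, and the variables stay away from zero. Every limit point of optimal solutions is therefore one of the two in (P1). For small $\delta$, the optimal solutions are then exactly the two continuations, which tie because $A_0=0$. Fix such a $\delta>0$, and let $\beta^-$ and $\beta^+$ be these solutions in the original variables.

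\emph{Step 5: The models $F_m$ and $G_m$.}
By Lemma \ref{lem:limit}(b), the only possible limit points of $\beta^X_m$ are $\beta^\pm$. Write the constraint of the auxiliary problem in the form $\mathcal P\le s$. By Lemmas \ref{lem:expand} and \ref{lem:limit}(a), near $\beta^\pm$ it differs from the constraint of model $X_m$ by $O(t^3)$. Its partial derivatives there are negative and bounded away from zero. So a point feasible for one of the two problems becomes feasible for the other when all its coordinates are raised by $O(t^3)$.

It follows that $\gamma\cdot\beta^X_m\le\min\{V^-_X,V^+_X\}+O(t^3)$, and that $\gamma\cdot\beta_m^X\ge V^\pm_X-O(t^3)$ along any subsequence tending to $\beta^\pm$. By \eqref{eq:A}, $V_X^+-V^-_X=A_2^Xt^2+O(t^3)$. Since $A^F_2>0$, no subsequence of $\beta^F_m$ tends to $\beta^+$. Since $A^G_2<0$, no subsequence of $\beta^G_m$ tends to $\beta^-$.
\end{proof}

The four values $V^\pm_X$ agree to first order in $t$. So the total staffing costs of the two solutions differ by only $O(m^{-1/2})$, although the staffing levels differ by order $\sqrt m$. The example thus limits the convergence of decisions, and does not conflict with the results on objective values in \cite{zhm}.

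\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:expand}]
Substituting $u=tv$ in \eqref{eq:erlang} gives $J_t^F(\beta)=\int_0^\infty e^{Q}\,dv$, where
\[
Q=\int_0^1\frac{\beta v-wv^2}{1+tvw}\,dw-\ln(1+tv).
\]
For $0\le\beta\le K$ and $t\ge0$, the derivatives of $Q$ in $t$ are bounded by polynomials in $v$. Also $Q\le Kv-v^2/(2+2tv)$, which is at most a constant minus $v$ when $t\le1/(4K+4)$. So we may apply Taylor's theorem under the integral, using
\[
Q=\beta v-\frac{v^2}2+t\left(\frac{v^3}3-\frac{\beta v^2}2-v\right)
+t^2\left(-\frac{v^4}4+\frac{\beta v^3}3+\frac{v^2}2\right)+\cdots .
\]
Let $I_k=\int_0^\infty v^ke^{\beta v-v^2/2}dv=R^{(k)}(\beta)$. Then
\[
J_t^F=R+t\left(\frac{I_3}3-\frac{\beta I_2}2-I_1\right)
+t^2\left(\frac{I_6}{18}-\frac{\beta I_5}6+\Bigl(\frac{\beta^2}8-\frac7{12}\Bigr)I_4+\frac{5\beta I_3}6+I_2\right)+O(t^3).
\]
For the bound, \eqref{eq:ub} gives
\begin{equation}
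\label{eq:JG}
J^G_t=\frac{R(a)}{\sqrt{1+t\beta}}-\frac t{3(1+t\beta)},\qquad
a=\beta-\frac{t\beta^2}6+\frac{5t^2\beta^3}{72}+O(t^3),
\end{equation}
and hence
\[
J^G_t=R-t\left(\frac{\beta^2I_1}6+\frac{\beta R}2+\frac13\right)
+\frac{t^2}{72}\left(\beta^4I_2+11\beta^3I_1+27\beta^2R+24\beta\right)+O(t^3).
\]
The relations $I_0=R$, $I_1=1+\beta R$ and $I_{k+1}=\beta I_k+kI_{k-1}$ reduce both expansions to the stated form.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hw}]
Since $r'=-r(\beta+r)$, we have $\ell'=\beta+1/\beta+r$ and $\ell''=1+r'-1/\beta^2$. Put $\rho=\beta r$ and $D=\beta\ell'=1+\beta^2+\rho$. Then $\alpha=r/(\beta+r)$, $\rho=\alpha(D-1)$, and
\begin{equation}
\label{eq:sigma}
\sigma=\frac{\beta^2-1-\rho(\beta^2+\rho)}{D^2}=\frac{1-\rho}D-\frac2{D^2},\qquad
q-\sigma=1-\frac{1+\alpha}D+\frac2{D^2}.
\end{equation}
Sampford's inequality \cite{sampford} states that $0<r(\beta+r)<1$. It implies $\alpha+\rho=\alpha D\le1$. Using this in \eqref{eq:sigma}, and separately minimizing over $1/D$, we obtain
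\begin{equation}
\label{eq:twobounds}
q-\sigma\ge1-\frac1D+\frac1{D^2}\ge\frac34,\qquad q-\sigma\ge1-\frac{(1+\alpha)^2}8 .
\end{equation}

(a) From $x=\ln(1+e^{-\ell})$ we get $x'=-\alpha\ell'$ and $x''=\alpha(q-\sigma)(\ell')^2>0$. So $h=\alpha/(q-\sigma)\le\frac43\alpha$. The elementary bound $x\ge2\alpha/(2-\alpha)$ and \eqref{eq:twobounds} give $h/x\le(8-4\alpha)/(7-2\alpha-\alpha^2)\le\frac87$. If $\alpha\le\frac12$, then $h\le\frac43\alpha\le\alpha(2-\alpha)=1-q^2$. If $\alpha>\frac12$, then $1/D\ge\alpha$ gives $q-\sigma\ge1-\alpha+\alpha^2=(1+q^3)/(2-\alpha)$, and again $h\le1-q^2$.

(b) By \eqref{eq:twobounds}, $\sigma\le(1-6\alpha+\alpha^2)/8\le q(1-5\alpha)/8$. This proves the last claim, and it proves the other two when $\alpha\ge1/25$. For $\alpha<1/25$ it suffices to show $\sigma\le1/10$, since $q>24/25$.

Let $y=\beta^2$. Here $\beta/\phi(\beta)\ge\beta R>24$, which forces $y>3$. We have $\rho\ge\beta\phi(\beta)=\sqrt{y/2\pi}\,e^{-y/2}$. The last function is convex for $y\ge3$. At $y=5$ its value exceeds $0.073$ and its logarithmic derivative is $-0.4$. As $\rho>0$, the tangent line there gives $\rho\ge0.073(3-0.4y)$. By \eqref{eq:sigma},
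\[
D^2(1-10\sigma)=y^2-8y+11+\rho(12y+2)+11\rho^2\ge0.6496y^2-5.4304y+11.438 .
\]
This quadratic has negative discriminant, so it is positive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:limit}]
(a) Let $n/m$ be near $\lambda$. If $\Lambda\not\le\lambda$, an event of probability $\epsilon-s$, then some station is overloaded. If $\Lambda_i<\lambda_i$, then $n_i\ge m\lambda'$ for a fixed $\lambda'>\Lambda_i$. The function $\lambda'\ln(1+u)-\Lambda_iu$ is positive for small $u>0$, so \eqref{eq:erlang} shows that $\bar\alpha(n_i,m\Lambda_i)$ is exponentially small. Summing over scenarios proves (a).

(b) Let $\beta^*$ be optimal for $F_\infty$ and let $u>0$. Then $P(\beta^*+u\one)<s$. By (a) and Lemma \ref{lem:expand}, these safety factors are feasible for $F_m$ and $G_m$ when $m$ is large. The feasible sets are closed and the costs are positive, so optimal solutions exist, and
\begin{equation}
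\label{eq:limsup}
\limsup_{m\to\infty}\gamma\cdot\beta^X_m\le\gamma\cdot\beta^*,\qquad X\in\{F,G\}.
\end{equation}
Let $n$ be optimal for $F_m$. An overloaded station has delay probability one, so $\PP\{\Lambda\le n/m\}\ge1-\epsilon$. The set of vectors with this property is closed. Hence \eqref{eq:limsup} and the uniqueness of $\lambda$ give $n/m\to\lambda$. By (a), $\pi_i\bar\alpha(n_i,m\lambda_i)\le s+o(1)$, so \eqref{eq:minimal} implies $n_i>m\lambda_i$ for large $m$. Both sequences $\beta^X_m$ are thus eventually nonnegative, and they are bounded by \eqref{eq:limsup}. Their limit points lie in $B$ by (a) and Lemma \ref{lem:expand}, and are optimal by \eqref{eq:limsup}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tangent}]
We use $\rho$ and $D$ from the proof of Lemma \ref{lem:hw}, as functions of $b$. Differentiation gives
\begin{equation}
\label{eq:ode}
g''=-g'\ell'\left(\tfrac1{11}-\sigma\right),\qquad b\rho'=\rho(2-D),\qquad bD'=D+\sigma D^2=(2-\rho)D-2 .
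\end{equation}
For $b\le1$ we have $\sigma<0$, so $g''>0$. For $b>1$ we have $D>2$ and $\rho<1$, so $\rho$ decreases and $D$ increases.

The zeros of $g''$ are those of $Y=D(\frac1{11}-\sigma)=D/11-1+\rho+2/D$. At such a zero, \eqref{eq:ode} gives
\[
bY'=\left(\frac1{11}-\frac2{D^2}\right)\left(D+\frac{D^2}{11}\right)+\left(1-\frac D{11}-\frac2D\right)(2-D)
=\frac{6\,(2D^3-22D^2+77D-121)}{121D}.
\]
The cubic has discriminant $-138424$, so it has a single real root. On each side of the corresponding value of $b$, all zeros of $Y$ are crossings in the same direction, so there is at most one. Thus $g''$ has at most three zeros. By Rolle's theorem, $f_k(b)=kb+g(b)$ has at most four critical points, and hence at most two local minimizers. For $k>0$ it diverges at $0$ and at $\infty$.

Table \ref{tab:values} follows from $\ell=\ln(b/r)$, $g=e^{-\ell/11}$ and $-g'=g\,(b+1/b+r)/11$.

\begin{table}[ht]
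\centering
\caption{Function Values, Rounded to Five Decimals}
\label{tab:values}
\begin{tabular}{|c|c|c|c|c|}
\hline
$b$ & $r$ & $\ell$ & $g$ & $-g'$\\ \hline
1.5 & 0.13879 & 2.38026 & 0.80542 & 0.16881\\ \hline
1.6 & 0.11735 & 2.61258 & 0.78859 & 0.16792\\ \hline
2.9 & 0.00596 & 6.18678 & 0.56982 & 0.16840\\ \hline
3.0 & 0.00444 & 6.51620 & 0.55301 & 0.16780\\ \hline
\end{tabular}
\end{table}

On $[1.5,1.6]$ we have $\rho>0.187$, $D<3.75$ and $\ell'>2$. Since $0.813/D-2/D^2$ increases on $(0,3.75]$, \eqref{eq:sigma} gives $\sigma<0.075$. On $[2.9,3]$ we have $\rho>0.013$, $D>9.42$ and $\ell'>3$. Since $0.987/D-2/D^2$ decreases on $[9.42,\infty)$, we get $\sigma<0.0823$. On both intervals, therefore,
\begin{equation}
\label{eq:gcurv}
g''\ge-g'/40>0 .
\end{equation}
Let $k\in[0.168,0.16835]$. By the table, $f_k$ has local minimizers $b^-\in(1.5,1.6)$ and $b^+\in(2.9,3)$, and so no others. By convexity on the two intervals,
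\[
0\le f_k(1.5)-f_k(b^-)\le0.1(0.16882-k),\qquad0\le f_k(2.9)-f_k(b^+)\le0.1(0.16841-k).
\]
Also, $f_k(2.9)-f_k(1.5)$ is within $10^{-5}$ of $1.4k-0.2356$. So $f_k(b^+)-f_k(b^-)$ is below $-3\cdot10^{-4}$ at $k=0.168$ and above $7\cdot10^{-5}$ at $k=0.16835$. It vanishes at some intermediate $k$, and we set $U_0=1/k$. Then $U_0g'(b^\pm)=-1$, and \eqref{eq:gcurv} gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:inverse}]
Smoothness follows from the implicit function theorem, because $(bR)'>0$. To find the coefficients we use $a$ as the variable. Inverting the series in \eqref{eq:JG} gives $\beta=a+ta^2/6-t^2a^3/72+O(t^3)$. Then \eqref{eq:JG} and Lemma \ref{lem:expand} yield, with $r=r(a)$,
\[
\ln\bigl(\beta\hat J^X_t(\beta)\bigr)=\ell(a)-t\,\frac{a+r}3
+t^2\left(\frac{5a^2}{36}+\frac{ar}6-\frac{r^2}{18}+\chi_X\frac{1-ar}{12}\right)+O(t^3).
\]
Set this equal to $\ell(b)$ and write $a=b+te_1+t^2e_2+O(t^3)$. With all functions now evaluated at $b$,
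\[
e_1=\frac{b+r}{3\ell'}=\frac13-\frac1{3D},\qquad
\ell'e_2=-\frac{5b^2}{36}+\left\{\frac{(1+r')e_1}3-\frac{\ell''e_1^2}2-\frac{br}6+\frac{r^2}{18}-\chi_X\frac{1-br}{12}\right\},
\]
and
\[
d_1=\frac{b^2}6+e_1,\qquad d^X_2=e_2+\frac{be_1}3-\frac{b^3}{72}.
\]
By \eqref{eq:ode}, $e_1'=D'/(3D^2)=(\sigma+1/D)/(3b)$. On $[1.5,3]$ this is positive and at most $(0.1+1/3.25)/4.5<0.1$, which proves the first bound.

On the same interval, $0<e_1<1/3$, $0<1+r'<1$, $|\ell''|<1$ and $0<r<br<0.3$. So the expression in braces lies in $[-0.2,0.2]$. Since $\ell'\ge\max\{b,2\}$, we have $-0.1-5b/36\le e_2\le0.1$. Therefore
\[
-0.9<-0.1-\frac{15}{36}-\frac{27}{72}\le d_2^X\le0.1+\frac13<0.45 .\qedhere
\]
\end{proof}

\end{document}
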